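# Faster Exact ReLU Attention and Polylogarithmic-Time Softmax Attention When Either Queries or Keys Are Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liang, Sha, Shi and Song accelerate attention in fixed dimension $d$ by half-space reporting (HSR). For Gaussian queries and Gaussian keys, they decode a token of ReLU attention in $O(n^{4/5})$ time after $O(n^{\lfloor d/2\rfloor})$ preprocessing, where $n$ is the context length. We improve both bounds and need randomness on only one side.

Suppose the keys are arbitrary real vectors and only the direction of the query is random. After $\widetilde O(n)$ preprocessing, we compute ReLU attention with at most $k$ activated entries exactly in expected time $\widetilde O(k^{1-1/d})$. We compute full Softmax attention to inverse-polynomial error, at any temperature, in polylogarithmic expected time. Softmax prefilling then takes $\widetilde O(n)$ time in every fixed dimension, whereas the best published worst-case bound is $\widetilde O(n^{2-2/(\lfloor d/2\rfloor+1)})$. When instead the keys have independent entries, we obtain such speedups for all queries simultaneously.

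## 1 Introduction

Attention dominates the cost of running a large language model on a long context. Let $K,V\in\mathbb R^{n\times d}$ be the key and value matrices, with rows $K_j,V_j$. A query $q\in\mathbb R^d$ gives key $j$ the score $s_j:=\langle q,K_j\rangle/\sqrt d$. We study two ways of turning scores into weights.

**Definition 1.1 (Softmax attention).** $\mathsf{Attn}_s(q,K,V):=\sum_jA_jV_j/\sum_jA_j$, where $A_j:=\exp(s_j)$.

**Definition 1.2 (ReLU attention).** Fix $\alpha\in\mathbb N_+$. For a threshold $b\in\mathbb R$, $\mathsf{Attn}_r(q,K,V)$ is the same ratio with $A_j:=\max\{s_j-b,0\}^\alpha$. Key $j$ is *activated* if $s_j>b$, and $k$ denotes the number of activated keys. The output is $0$ if $k=0$.

In *generation decoding*, $K,V$ are preprocessed and queries arrive one at a time. In *prompt prefilling*, there are $n$ queries and preprocessing counts toward the running time.

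Chen et al. [CLSSS24] list the activated keys with an HSR data structure. Their Gaussian assumptions give $k=O(n^{4/5})$, which is their decoding time. For Softmax they keep the top $n^{4/5}$ entries and bound the error under a "massive activation" hypothesis. This approach pays for every activated key. It also needs either $n^{\lfloor d/2\rfloor}$ preprocessing or a search cost of $n^{1-1/\lfloor d/2\rfloor}$ per query. We avoid both costs.

**Our contributions:**

- For arbitrary keys and a random query direction, we compute ReLU attention exactly in expected time $\widetilde O(k^{1-1/d})$, after $\widetilde O(n)$ preprocessing (Theorem 4.1). The threshold may depend on the query.
- In the same setting, we approximate full Softmax attention in polylogarithmic expected time (Theorem 4.2). We assume no sparsity and no bound on the entries.
- For keys with independent entries, we prove bounds that hold for all queries (Theorem 4.3). This strictly strengthens Theorem 4.1 of [CLSSS24].
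- We extend both settings to prefilling (Theorems 5.1 and 5.2).

The table takes even $d\ge4$ and, for ReLU, $k=n^{4/5}$. It omits logarithmic factors and, for ReLU, factors $n^\eta$ with arbitrarily small $\eta>0$.

| Task | [CLSSS24] | Arbitrary keys, random query directions | Random keys, arbitrary queries |
|---|---|---|---|
| ReLU decoding, preprocessing $n^{d/2}$ | $n^{4/5}$ | $n^{3/10+1/(5d)}$ | $n^{3/10}$ |
| ReLU decoding, preprocessing $n$ | $n^{1-2/d}+n^{4/5}$ | $n^{4/5-4/(5d)}$ | $n^{4/5-1/d}$ |
| ReLU prefilling | $n^{2-2/d}+n^{9/5}$ | $n^{9/5-8/(5d+5)}$ | $n^{9/5-9/(5d+5)}$ |
| Softmax decoding (preprocessing, query) | $(n^{d/2},n^{4/5})$ | $(n,1)$ | $(n,1)$ |
| Softmax prefilling | $n^{2-2/d}+n^{9/5}$ | $n$ | $n$ |

**Comparison with Previous Works.** For worst-case Softmax prefilling, Gupta et al. [GHSXY25] obtained $\widetilde O(n^{2-1/d})$. Huang and Chen [HC26] improved this to $\widetilde O(n^{2-2/(\lfloor d/2\rfloor+1)})$ and gave polylogarithmic decoding for $d=2$. Their prefilling bound is near-linear only for $d\le3$. Under the Strong Exponential Time Hypothesis, worst-case attention needs $n^{2-o(1)}$ time in every constructible superconstant dimension [SXY26]. Under either of our assumptions, the exponent is $1$ for every fixed $d$.

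For worst-case ReLU decoding with near-linear preprocessing, shallow partitions [Mat92b] and partition trees [Mat92a] together give time roughly $(n/k)^{1-1/\lfloor d/2\rfloor}k^{1-1/d}$. Theorem 4.1 removes the first factor for random query directions.

**Roadmap.** Section 2 reviews related work and Section 3 fixes notation. Sections 4 and 5 state the results, and Section 6 outlines the proofs. Sections 7 and 8 give open questions and conclusions. The full proofs are in the Appendix.

## 2 Related Work

### 2.1 Attention Acceleration for Long Context Input

Alman and Song [AS23] replace the exponential by a polynomial when the entries are small. The algorithms of [GHSXY25, HC26] handle large entries by discarding scores far below the maximum and summing a polynomial over the rest. We use this device too. Our new ingredient is the grouping of the keys.

### 2.2 ReLU Attention

ReLU activations have been studied empirically as a replacement for Softmax [WLGK23]. Following the range-searching view of [CLSSS24], Dehghankar and Asudeh [DA26] design a practical index for retrieving the keys above a threshold.

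### 2.3 Geometric Data Structures

The HSR structure used in [CLSSS24] is from [AEM92]. Our Lemma C.1 is a version of the containment property of Macbeath regions [ELR70], which underlies economic cap coverings [BL88]. It is also close to the engulfing property of Monge–Ampère sections [GH00]. Arya, da Fonseca and Mount [AFM17] use a hierarchy of Macbeath regions, graded by distance to the boundary, for approximate polytope membership. Our hierarchy is graded by volume, is learned from samples, and supports weighted sums.

We also use random sampling in the style of [CS89], the scarcity of maxima among random vectors [BKST78], and the logarithmic method [BS80].

## 3 Preliminary

### 3.1 Notations

The dimension $d\ge2$, the power $\alpha$ and an arbitrary $\eta>0$ are fixed. Let $\epsilon,\delta\in(0,1/2)$ be the error and the failure probability. The notation $\widetilde O$ hides a power of $\log(n/(\epsilon\delta))$ that may depend on $d$. We put $L:=\lceil C_0\log(n/\delta)\rceil$ for a sufficiently large constant $C_0$, and $\|V\|_\infty:=\max_{j,l}|V_{j,l}|$.

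We work in the real RAM with uniform random reals. For Softmax we also allow $\exp$ and $\log$. The query $q=0$ is answered from $\sum_jV_j$, so we assume $q\neq0$.

### 3.2 Diffuse Queries

**Definition 3.1.** A random query is *$\Phi$-diffuse* if $q/\|q\|_2$ has density at most $\Phi$ with respect to the uniform probability measure on the sphere. An *overhead function* is a function $C(q)\ge0$ that depends only on the direction of $q$, has spherical mean $\widetilde O(1)$, and has maximum $\widetilde O(n)$.

Thus $\mathbb E[C(q)]=\widetilde O(\Phi)$ for every $\Phi$-diffuse query. The Gaussian queries of [CLSSS24] are $1$-diffuse. They remain so if they are normalized, or if an adversary chooses their lengths.

### 3.3 Range-Sum Data Structures

**Theorem 3.2.** For $N$ weighted points in $\mathbb R^d$, the total weight in a query range can be computed within the following bounds.

- **Part 1** [Mat92a]. Half-spaces: preprocessing $O(N\log N)$ and query $O(N^{1-1/d}\log^{O(1)}N)$.
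- **Part 2** [CSW92]. Half-spaces, for any budget $B\ge N$: preprocessing $O(BN^\eta)$ and query $O(N^\eta(1+N/B^{1/d}))$.
- **Part 3** [Ben80]. Axis-parallel boxes: preprocessing $O(N\log^dN)$ and query $O(\log^dN)$.

The *degree-$p$ moments* of a set $J$ of keys are the sums $\sum_{j\in J}K_j^\gamma(1,V_j)$, over all multi-indices $|\gamma|\le p$. They determine $\sum_{j\in J}P(s_j)(1,V_j)$ in $p^{O(1)}$ time, for any query and any polynomial $P$ of degree $p$. In particular, the degree-$\alpha$ moments of the activated set determine ReLU attention exactly.

## 4 Main Results on Generation Decoding

**Algorithm 1** (Generation decoding with arbitrary keys; see Appendix D for details).

> **Init**$(K,V)$
> 1. Draw $L$ chains of nested random subsets of the keys.
> 2. Along each chain, from the smallest subset to the largest, build a hierarchy of key groups relative to the subset's maximum score.
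> 3. Store moments and range-sum structures for the groups.
>
> **Inference**$(q,b)$
> 1. List the groups whose regions contain the direction of $q$.
> 2. For ReLU, choose a subset of highest sampling rate that has no activated key. Take range sums over its listed groups.
> 3. For Softmax, use the hierarchy for the full key set. Evaluate one Taylor expansion per listed group.
> 4. Add the keys that are handled individually, and normalize.

**Theorem 4.1 (ReLU attention decoding, arbitrary keys).** Let $K,V\in\mathbb R^{n\times d}$ be arbitrary. With probability at least $1-\delta$ over the coins of Init, there is an overhead function $C$ such that Inference returns $\mathsf{Attn}_r(q,K,V)$ exactly for all $q$ and $b$, with either of the following guarantees.

- **Part 1.** Init takes $\widetilde O(n)$ time, and Inference takes at most $C(q)(k+1)^{1-1/d}$ time.
- **Part 2.** For any chosen $\lambda\ge1$, Init takes $\widetilde O(\lambda n^{1+\eta})$ time, and Inference takes at most $C(q)n^\eta(1+k^{1-1/d}\lambda^{-1/d})$ time.

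Thus $m$ Gaussian queries with $k=O(n^{4/5})$ take expected time $\widetilde O(mn^{4/5-4/(5d)})$ after near-linear preprocessing. The query distribution affects only the running time.

**Theorem 4.2 (Softmax attention decoding, arbitrary keys).** Let $K,V$ be arbitrary. With probability at least $1-\delta$, Init takes $\widetilde O(n)$ time and the following holds for some overhead function $C$. For every $q$, Inference takes at most $C(q)$ time and returns $o$ with
$$\|o-\mathsf{Attn}_s(q,K,V)\|_\infty\le\epsilon\|V\|_\infty .$$

Since $C$ ignores the length of $q$, one structure serves all temperatures. Our third result moves the randomness to the keys and uses a different algorithm.

**Theorem 4.3 (Decoding, arbitrary queries).** Suppose the entries of $K$ are independent, and identically distributed within each column. With probability at least $1-\delta$, the following hold for all $V$, $q$ and $b$.

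- **Part 1.** For any chosen $B\ge n$, after $\widetilde O(Bn^\eta)$ preprocessing, ReLU attention is computed exactly in $\widetilde O(n^\eta(1+k/B^{1/d}))$ time.
- **Part 2.** After $\widetilde O(n)$ preprocessing, Softmax attention is computed to error $\epsilon\|V\|_\infty$ in $\widetilde O(1)$ time.

**Remark 4.4.** Under the hypotheses of [CLSSS24, Theorem 4.1], their Lemma 6.1 gives $k\le2n^{4/5}$ for all $m$ queries with probability $1-\delta$. Taking $B=n$ lowers their preprocessing to $\widetilde O(n^{1+\eta})$ when $d\ge4$, and their decoding time to $\widetilde O(mn^{4/5-1/d+\eta})$.

## 5 Extension on Prompt Prefilling

Consider queries $q_1,\dots,q_n$. Under a causal mask, $q_i$ attends only to keys $1,\dots,i$. The *past* of step $i$ consists of the earlier queries, keys and values and the coins used so far. Without a mask it also includes all of $K$ and $V$. For ReLU, let $r\ge1$ be a given upper bound on $k$ in every row. Softmax outputs have error at most $\epsilon\|V\|_\infty$.

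**Theorem 5.1 (Prefilling, arbitrary keys).** Suppose each $q_i$ is $\Phi$-diffuse given its past. With or without a causal mask, with probability at least $1-\delta$, Softmax attention takes $\widetilde O(\Phi n)$ time and exact ReLU attention takes $\widetilde O(\Phi n^{1+\eta}r^{(d-1)/(d+1)})$ time.

The masked algorithm is online and allows $K_i$ to depend on $q_i$. It therefore also covers generation with a growing cache.

**Theorem 5.2 (Prefilling, arbitrary queries).** Let $K$ be as in Theorem 4.3, and let the queries depend arbitrarily on $K$. Without a mask, with probability at least $1-\delta$, Softmax attention takes $\widetilde O(n)$ time and exact ReLU attention takes $\widetilde O(n^\eta(n+(nr)^{d/(d+1)}))$ time.

## 6 Technical Overview

### 6.1 Grouping Keys by Where They Matter

Up to scaling, a query is a point $x$ on a facet of a cube, and key $j$ is an affine function $\ell_j(x)$. Let $f$ be the maximum of some of these functions. The directions in which key $j$ comes within $w$ of $f$ form a convex set $\{f-\ell_j\le w\}$, called a section.

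Two sections of similar volume that overlap near their centers are comparable up to a constant dilation. So the sections of volume about $2^{-i}$ fall into $\widetilde O(2^i)$ groups, and a random direction meets $\widetilde O(1)$ of them. Sections of volume below $1/n$ are met so rarely that their keys can be scanned. Hence $O(\log n)$ levels suffice, whatever the magnitudes of the keys.

### 6.2 Summing Over a Group

If $f$ is the maximum of all keys, the relevant keys of a group have scores within $O(\log(n/\epsilon))$ of each other. One Taylor expansion then handles all of them.

If $f$ is the maximum of a random sample of rate about $1/k$, the relevant keys of a group all reach $f$ at one common point. There are therefore $\widetilde O(k)$ of them, and a range sum over them costs $\widetilde O(k^{1-1/d})$.

### 6.3 Near-Linear Preprocessing

We learn the sections from the values of $f$ at $\widetilde O(n)$ random directions. Computing these values directly would take quadratic time. We obtain them from the hierarchy for a sample of half the size.

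## 7 Discussion and Future Work

At $k=n$, the bound $k^{1-1/d}$ is the classical bound for half-space range sums. We do not prove that it is optimal. Other open questions are the best dependence on $\Phi$, and what can be done when $d=\Theta(\log n)$.

## 8 Conclusion

In fixed dimension, randomness in either the query directions or the key entries removes the polynomial search cost of HSR. Exact ReLU attention then costs polynomially less than listing its activated entries, and Softmax attention costs polylogarithmic time per token.

# Appendix

**Roadmap.** Appendix A states limitations and Appendix B collects tools. Appendix C builds the hierarchy. Appendix D proves Theorems 4.1 and 4.2, Appendix E proves Theorem 4.3, and Appendix F treats prefilling. Throughout, a failure probability $O(\delta)$ is reduced to $\delta$ by rescaling.

## A Limitations

The constants and the powers of the logarithm grow with $d$, and we report no experiments. We count real operations, as [CLSSS24] does, whereas [HC26] bounds bit complexity. We do not improve the known bounds when both queries and keys are adversarial.

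## B Full Background and Definition

### B.1 Simplices

Let $\Omega:=[-1,1]^{d-1}$ and $\mu(U):=\operatorname{vol}(U\cap\Omega)/\operatorname{vol}\Omega$. A *simplex* $T\subset\mathbb R^{d-1}$ is full-dimensional, with vertices $p_1,\dots,p_d$ and barycentric coordinates $\xi_1,\dots,\xi_d$. For $a\ge1$ define
$$\|x\|_T:=\sum_l|\xi_l(x)|,\qquad T[a]:=\{x:\|x\|_T\le a\},\qquad T^\circ:=\{x:\xi_l(x)\ge\tfrac1{2d}\text{ for all }l\}.$$
Then $T[1]=T$, and $T[a]$ is an intersection of at most $2^d$ half-spaces. The *core* $T^\circ$ is a copy of $T$ scaled by $1/2$.

**Fact B.1.**

1. If $\sum_ic_i=1$, then $\|\sum_ic_ix_i\|_T\le\sum_i|c_i|\|x_i\|_T$. Hence $T'\subseteq T[a]$ implies $T'[a']\subseteq T[aa']$. Every affine $\psi$ satisfies $|\psi(x)|\le\|x\|_T\max_T|\psi|$.
2. $\operatorname{vol}T[a]\le(2a)^{d-1}\operatorname{vol}T$.
3. If $U\supseteq T$ is convex, then $U\subseteq T[d\operatorname{vol}U/\operatorname{vol}T]$.
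4. If an affine $\psi$ satisfies $\psi\le w$ on $T$ and $\psi(z)\ge-w$ for some $z\in T^\circ$, then $|\psi|\le4dw$ on $T$.
5. Let $a_0:=2^{d-1}d!$. Given a finite set $Y$ contained in no hyperplane, in $O(|Y|)$ time we can find a simplex $T$ with vertices in $Y$ and $Y\subseteq T[a_0]$.

*Proof.* Item 1 is the triangle inequality. For item 2, use the coordinates $\xi_1,\dots,\xi_{d-1}$, in which $T$ is the standard simplex and $T[a]$ lies in the $\ell_1$-ball of radius $a$.

For item 3, $|\xi_l(x)|\operatorname{vol}T$ is the volume of the simplex obtained by replacing $p_l$ by $x$. That simplex lies in $U$ when $x\in U$.

For item 4, the numbers $w-\psi(p_l)$ are nonnegative. Their average with weights $\xi_l(z)\ge1/(2d)$ is at most $2w$, so each is at most $4dw$.

For item 5, start from any $p_1\in Y$. Let $p_{l+1}\in Y$ be farthest from the affine hull of $p_1,\dots,p_l$, at distance $\rho_l$. In the resulting Gram–Schmidt basis, $Y$ lies in a box of volume $2^{d-1}\prod_l\rho_l=2^{d-1}(d-1)!\operatorname{vol}T$. Apply item 3. ∎

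### B.2 Probability Tools

We use the relative approximation theorem [LLS01, HS11]. Consider a set family of constant VC-dimension and $O(p^{-1}\log(1/(p\delta)))$ independent samples from $\mu$. With probability $1-\delta$, every set $P$ of the family has empirical measure within $\frac12\max\{\mu(P),p\}$ of $\mu(P)$.

Let $H:=\lceil\log_2n\rceil$, $\theta:=\frac12(4a_0)^{-(d-1)}$ and $\mu_i:=2^i\mu$. Draw $2^HL$ independent uniform points in $\Omega$. Let $X_i$ consist of the first $2^iL$ of them, and put $X:=X_H$.

Apply the theorem with $p=\theta2^{-i}$ and take a union bound over $i$. With probability $1-\delta$, for all $0\le i\le H$ and every intersection $P$ of at most $2^d$ half-spaces,
$$\Big|\frac{|X_i\cap P|}{L}-\mu_i(P)\Big|\le\frac12\max\{\mu_i(P),\theta\}.\tag{1}$$
Almost surely the points of $X$ also have distinct Euclidean norms. We assume both properties from now on.

**Lemma B.2 (Learning a convex set).** Let $S\subseteq\Omega$ be convex, and suppose $Y:=X_i\cap S$ has exactly $L$ points. Then Fact B.1(5) applies to $Y$. With $a_1:=2a_0+1$, its simplex $T$ satisfies
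$$T\subseteq S\subseteq T[a_1],\qquad 2^{d-1}\theta\le\mu_i(T)\le2,\qquad Y\cap T^\circ\neq\emptyset .$$

*Proof.* By (1), a hyperplane contains fewer than $L$ points of $X_i$, so $T$ exists. Convexity gives $T\subseteq S$. Hence $|X_i\cap T|\le L$, and (1) gives $\mu_i(T)\le2$.

Since $Y\subseteq T[a_0]$, (1) gives $\mu_i(T[a_0])\ge2/3$. By Fact B.1(2), $\mu_i(T)\ge\frac12(2a_0)^{-(d-1)}=2^{d-1}\theta$.

So every half-size copy of $T$ inside $S$ has $\mu_i$-measure at least $\theta$, and by (1) it contains a point of $Y$. This applies to $T^\circ$. It also applies to $(y+T)/2$ for any $y\in S$, which gives $y=2x-p$ with $x\in Y$ and $p\in T$. Thus $\|y\|_T\le2a_0+1$. ∎

### B.3 Error Analysis of Softmax Attention

**Lemma B.3.** Let $E:=\ln(8n/\epsilon)$ and $W\ge E$. Let $P$ be the Taylor polynomial of $\exp$ at $0$ of degree $p:=\lceil8W\rceil$. Suppose each weight $\widehat A_j$ satisfies one of the following conditions:

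- $\widehat A_j=A_j=e^{s_j}$;
- $\widehat A_j=e^cP(s_j-c)$ for some $c$ with $|s_j-c|\le W$;
- $\widehat A_j=0$ and $s_j<\max_{j'}s_{j'}-E$.

Then
$$\sum_j|\widehat A_j-A_j|\le\frac\epsilon4\sum_jA_j.\tag{2}$$
Moreover, (2) implies that $\sum_j\widehat A_jV_j/\sum_j\widehat A_j$ has error at most $\epsilon\|V\|_\infty$.

*Proof.* On $[-W,W]$, the relative error of $P$ is at most $e^{2W}(eW/(p+1))^{p+1}\le e^{-6W}\le\epsilon/8$. The omitted weights total at most $ne^{-E}\max_jA_j\le(\epsilon/8)\sum_jA_j$. This proves (2).

Let $o^*$ be the true output. The error equals $\sum_j(\widehat A_j-A_j)(V_j-o^*)/\sum_j\widehat A_j$. Its norm is at most $\frac{\epsilon/4}{1-\epsilon/4}\cdot2\|V\|_\infty\le\epsilon\|V\|_\infty$. ∎

## C The Section Hierarchy

A *section* of a continuous convex function $\phi$ on $\Omega$ is a set $\{x\in\Omega:\phi(x)\le\ell(x)\}$ with $\ell$ affine.

**Lemma C.1 (Overlapping cores).** Let $S,S'$ be sections of $\phi$ with $T\subseteq S\subseteq T[a_1]$ and $T'\subseteq S'\subseteq T'[a_1]$. If the cores of $T$ and $T'$ meet, then $T'\subseteq T[(8d+1)a_1]$ or $T\subseteq T'[(8d+1)a_1]$.

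*Proof.* Let $\ell,\ell'$ define the sections. By symmetry assume $w:=\max_\Omega(\ell-\phi)\ge\max_\Omega(\ell'-\phi)$. Let $y_0\in S$ attain $w$.

On $T'$ we have $\ell-\ell'\le\ell-\phi\le w$. At a common point of the cores we have $\ell-\ell'\ge\phi-\ell'\ge-w$. Fact B.1(4) therefore gives $\phi-\ell\le\ell'-\ell\le4dw$ on $T'$.

For $y\in T'$, put $y_1:=(y+4dy_0)/(4d+1)$. Convexity gives $(\phi-\ell)(y_1)\le0$, so $y_1\in S$. Since $y=(4d+1)y_1-4dy_0$, we get $\|y\|_T\le(8d+1)a_1$. ∎

**Lemma C.2 (Section hierarchy).** Suppose the following conditions hold:

- $f$ is continuous and convex on $\Omega$, and its values on $X$ are given.
- At most $n$ affine functions $\ell_j$, called keys, are given. Put $g_j:=f-\ell_j$.

Then in $\widetilde O(n)$ time we can compute thresholds $\infty=t_{j,-1}\ge t_{j,0}\ge\dots\ge t_{j,H}$ and, for each level $0\le i\le H$, a partition of the keys into *groups*. Each group $G$ has a region $P_G$ and an anchor $z_G\in X$. The following hold for keys $j,j'$ in a level-$i$ group $G$.

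- **Part 1.** If $x\in\Omega$ and $g_j(x)<t_{j,i-1}$, then $x\in P_G$.
- **Part 2.** $g_j(z_G)\le t_{j,i}$.
- **Part 3.** If $g_j,g_{j'}\ge0$ on $\Omega$, then $|\ell_j-\ell_{j'}|\le C_1\max\{t_{j,i},t_{j',i}\}$ on $P_G$. The constant $C_1\ge1$ depends only on $d$.
- **Part 4.** For $x\in\Omega$, a procedure Locate$(x)$ lists all groups whose regions contain $x$, and all keys of those at level $H$. It takes $O(c(x))$ time, where $c$ has maximum $\widetilde O(n)$ and has mean $O(L^3)$ both over $\Omega$ and over $X$.

*Proof.* We first define the structure and then show how to build it.

**Sections.** For key $j$, order $X$ by the value of $g_j$, breaking ties by increasing norm. Let $Y_{j,i}$ be the first $L$ points of $X_i$ in this order, and let $t_{j,i}:=\max_{Y_{j,i}}g_j$.

For all sufficiently small $\zeta>0$, this order is the strict order given by $g_j^\zeta(x):=g_j(x)+\zeta\|x\|_2^2$. For such $\zeta$ define
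$$S_{j,i}:=\{x\in\Omega:g_j^\zeta(x)\le\max_{Y_{j,i}}g_j^\zeta\},\qquad S_{j,-1}:=\Omega .$$
These sets are used only in the analysis. They are sections of the single convex function $f+\zeta\|\cdot\|_2^2$, and $X_i\cap S_{j,i}=Y_{j,i}$. Since the $X_i$ increase, both $t_{j,i}$ and $S_{j,i}$ are nonincreasing in $i$.

Let $T_{j,i}$ be the simplex that Lemma B.2 obtains from $Y_{j,i}$. It does not depend on $\zeta$. By convexity,
$$g_j\le t_{j,i}\quad\text{on }T_{j,i}.\tag{3}$$

There is a constant $a_2\ge a_1$, depending only on $d$, such that:

- (a) $\Omega\subseteq T_{j,0}[a_2]$;
- (b) $T_{j,i-1}\subseteq T_{j,i}[a_2]$ for $i\ge1$;
- (c) $T_{j',i}\subseteq T_{j,i}[a_2]$ whenever the cores of these two simplices meet.

To see this, note that every $T_{j,i}$ has volume $\Theta(2^{-i})$. Claim (a) is Fact B.1(3) with $U=\Omega$. Claim (b) is Fact B.1(2,3) with $U=T_{j,i-1}[a_1]\supseteq S_{j,i-1}\supseteq T_{j,i}$. For (c), Lemma C.1 puts one simplex inside a constant dilate $U$ of the other. Fact B.1(2,3) then gives the reverse containment.

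**Groups.** For each $j$ and $i$, choose a point of $Y_{j,i}\cap T_{j,i}^\circ$. The keys that choose the same point at level $i$ form a group $G$, and that point is $z_G$. So level $i$ has at most $2^iL$ groups.

Fix one key $u\in G$ and put
$$T_G:=T_{u,i},\qquad\Lambda:=a_2^3,\qquad P_G:=T_G[\Lambda],\qquad P_G^+:=T_G[\Lambda^2].$$
For $j\in G$, Lemma B.2 and (a)–(c) give
$$S_{j,i-1}\subseteq T_{j,i}[a_2^2]\subseteq P_G.\tag{4}$$
Fact B.1(2) and (1) give
$$\mu(P_G^+)=O(2^{-i}),\qquad|X_{i'}\cap P_G^+|=O(2^{i'-i}L)\quad\text{for }i\le i'\le H.\tag{5}$$

**Proof of Parts 1 and 2.** If $g_j(x)<t_{j,i-1}$, then $x\in S_{j,i-1}$ for small enough $\zeta$. Since $P_G$ does not depend on $\zeta$, (4) gives Part 1. Part 2 follows from (3).

**Proof of Part 3.** Let $w:=\max\{t_{j,i},t_{j',i}\}$ and $\psi:=\ell_{j'}-\ell_j=g_j-g_{j'}$. By (3) and nonnegativity, $\psi\le w$ on $T_{j,i}$ and $\psi(z_G)\ge-w$. Hence $|\psi|\le4dw$ on $T_{j,i}$ by Fact B.1(4). By (c), $P_G\subseteq T_{j,i}[a_2\Lambda]$, so $C_1:=4da_2\Lambda$ works.

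**Proof of Part 4.** Add an edge from a level-$i$ group $G$ to each level-$(i+1)$ group with which it shares a key. By (4), the anchors of those groups lie in $X_{i+1}\cap P_G$. By (5), the out-degree is $O(L)$.

Locate starts from all level-$0$ groups. At each level it keeps the groups reached for which $x\in P_G^+$, follows their edges, and removes duplicates. It lists the kept groups with $x\in P_G$.

To check that no group is missed, suppose $x\in P_G$ with $T_G=T_{u,i}$. Let $G'$ be the group of $u$ at any level $i'\le i$. Then $T_G\subseteq S_{u,i}\subseteq S_{u,i'-1}\subseteq T_{G'}[\Lambda]$, so $x\in P_{G'}^+$. These groups form a path from level $0$ to $G$, and all of them are kept.

The running time is $O(c(x))$ for
$$c(x):=L\sum_G\mathbf 1[x\in P_G^+]+\sum_{G\text{ at level }H}|G|\cdot\mathbf 1[x\in P_G^+].$$
By (5), the indicator of a level-$i$ group has mean $O(2^{-i})$, both over $\Omega$ and over $X$. Hence both means of $c$ are $O((H+1)L^2+n2^{-H})=O(L^3)$. Each level has at most $n$ groups, so $\max c=\widetilde O(n)$.

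**Construction time.** Build the levels in order, advancing Locate for all $x\in X$ by one level at a time. This costs $O(|X|L^3)=\widetilde O(n)$ in total.

Level $0$ is computed directly from $X_0$. Before level $i\ge1$ is built, we know $X_i\cap P_G$ for every level-$(i-1)$ group $G$. This set has $O(L)$ points by (5). It contains $Y_{j,i}$ for every $j\in G$ by (4). So $Y_{j,i}$, $T_{j,i}$ and the anchor take $\widetilde O(1)$ time per key and level. ∎

For a real number $w$ and a level-$i$ group $G$, define the *bucket*
$$G(w):=\{j\in G:t_{j,i}\le w<t_{j,i-1}\}.$$
Call $j$ *$w$-loose* if $w<t_{j,H}$. Every other key lies in exactly one bucket, and a $w$-loose key lies in none.

**Corollary C.3.** If $g_j(x)\le w$, then either $j\in G(w)$ for a group $G$ listed by Locate$(x)$, or $j$ is $w$-loose and is itself listed.

*Proof.* Let $i$ be the level of the bucket containing $j$, or $i=H$ if $j$ is $w$-loose. Then $g_j(x)\le w<t_{j,i-1}$. Apply Parts 1 and 4 of Lemma C.2. ∎

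## D Generation Decoding with Arbitrary Keys

Merge equal keys by adding their vectors $(1,V_j)$. This changes no attention sum and does not increase $k$.

We build one structure for each of the $2d$ facets of $[-1,1]^d$. Let $\iota$ map $\Omega$ onto the facet by inserting its fixed coordinate $\pm1$, and put $\ell_j(x):=\langle\iota(x),K_j\rangle$. These affine functions are distinct, so almost surely they take distinct values at each point of $X$.

A query is sent to a facet with $q/\|q\|_\infty=\iota(x)$. Its scores are then
$$s_j=\beta\ell_j(x),\qquad\beta:=\|q\|_\infty/\sqrt d .$$
The radial projection of the uniform spherical measure has density $O(1)$ on each facet. So a cost with mean $\widetilde O(1)$ and maximum $\widetilde O(n)$ on each facet is an overhead function.

### D.1 Building the Hierarchies

Draw $L$ independent chains $R_0\supseteq R_1\supseteq\dots\supseteq R_L$. Here $R_0$ is the set of all keys, and $R_h$ keeps each key of $R_{h-1}$ independently with probability $1/2$. A *range* is a set $\{j:\ell_j(x)>\tau\}$ with $x\in\Omega$ and $\tau\in[-\infty,\infty)$.

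**Lemma D.1.** With probability at least $1-\delta$, every chain has $R_L=\emptyset$, and the following hold for all ranges $J$ and all $1\le h\le L$.

1. In every chain, $J\cap R_h=\emptyset$ implies $|J|\le2^hL$ and $|J\cap R_{h-1}|\le L$.
2. If $|J|\le2^{h-1}$, then some chain has $J\cap R_h=\emptyset$.

*Proof.* In one chain, $\Pr[R_L\neq\emptyset]\le n2^{-L}$. For a fixed chain, range and $h$, the two conclusions of item 1 fail with probability at most $(1-2^{-h})^{2^hL}\le e^{-L}$ and $2^{-L}$, respectively. In item 2 each chain succeeds with probability at least $1/2$, so all fail with probability at most $2^{-L}$.

Ranges are cut out by half-spaces in $\mathbb R^d$, so there are at most $(n+1)^{d+1}$ of them. A union bound finishes the proof. ∎

Assume this event, and let $f_h:=\max_{j\in R_h}\ell_j$. Let $\mathcal H_h$ be the hierarchy of Lemma C.2 for $f_h$ and *all* the keys. If $R_h$ is empty, set $f_h:=-\infty$, and let $\mathcal H_h$ be a single bucket that contains all keys and is always listed.

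**Lemma D.2.** For $h\ge1$, every bucket $G(0)$ of $\mathcal H_h$ has at most $2^hL+1$ keys. All hierarchies can be built in $\widetilde O(n)$ time. Given $x$, we can run Locate in all of them and compute all values $f_h(x)$, in time bounded by an overhead function.

*Proof.* By Part 2 of Lemma C.2, each $j\in G(0)$ has $\ell_j(z_G)\ge f_h(z_G)$. Equality holds for at most one key, and the keys with strict inequality form a range disjoint from $R_h$. Lemma D.1 gives
$$|G(0)|\le2^hL+1,\qquad|G(0)\cap R_{h-1}|\le L+1 .$$
The same bounds hold when $R_h=\emptyset$, using the range of all keys. Store $G(0)\cap R_{h-1}$ with each bucket.

A key attaining $f_{h-1}(x)$ satisfies $f_h(x)-\ell_j(x)\le0$. By Corollary C.3, we find it by running Locate$(x)$ in $\mathcal H_h$ and scanning the stored sets of the listed buckets and the listed keys in $R_{h-1}$. This costs $O(Lc(x))$.

Doing so for all $x\in X$ costs $\widetilde O(n)$ and supplies the values needed to build $\mathcal H_{h-1}$. We therefore build each chain in the order $h=L,\dots,0$. There are $O(L^2)$ hierarchies in total, which gives both time bounds. ∎

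### D.2 ReLU Attention

*Proof of Theorem 4.1.* For each bucket $G(0)$ of each $\mathcal H_h$ with $h\ge1$, build a half-space structure for the degree-$\alpha$ moments. For Part 1 use Theorem 3.2, Part 1. For Part 2 use Theorem 3.2, Part 2, with budget $\lambda|G(0)|$. The buckets of one hierarchy are disjoint, so preprocessing takes $\widetilde O(n)$ and $\widetilde O(\lambda n^{1+\eta})$ time, respectively.

The activated set is the range $J=\{j:\ell_j(x)>b/\beta\}$. It misses $R_h$ exactly when $f_h(x)\le b/\beta$. Using Lemma D.2, find the smallest $h\ge1$ for which this happens in some chain. Lemma D.1 gives $2^h\le4(k+1)$, so every bucket $G(0)$ of this hierarchy has $O((k+1)L)$ keys.

Every $j\in J$ has $f_h(x)-\ell_j(x)\le0$. By Corollary C.3, the listed buckets and the listed $0$-loose keys cover $J$ without overlap. Query each listed bucket with the half-space $\{y:\langle q,y\rangle/\sqrt d>b\}$, and test the loose keys directly. This gives the moments of $J$, and hence the exact output.

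Each bucket costs $\widetilde O((k+1)^{1-1/d})$ in Part 1 and $\widetilde O(n^\eta(1+k^{1-1/d}\lambda^{-1/d}))$ in Part 2. The number of listed buckets and keys is bounded by an overhead function, which also absorbs the logarithmic factors. ∎

### D.3 Softmax Attention

*Proof of Theorem 4.2.* Use $\mathcal H_0$, in which every $g_j$ is nonnegative. Take $E$, $P$ and $p$ from Lemma B.3 with $W:=C_1E$.

For each level-$i$ group $G$, record a key $v$ that minimizes $t_{v,i}$ in $G$. Store prefix sums of the degree-$p$ moments in two orders, by $t_{j,i}$ and by $t_{j,i-1}$. This takes $\widetilde O(n)$ time in total. For every $w$,
$$G(w)=\{j\in G:t_{j,i}\le w\}\setminus\{j\in G:t_{j,i-1}\le w\},$$
and the second set is contained in the first. So two binary searches give the moments of $G(w)$.

Given a query, put $w:=E/\beta$ and run Locate$(x)$. If $G$ is listed and $j\in G(w)$, then $t_{v,i}\le t_{j,i}\le w$. Part 3 of Lemma C.2 gives
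$$|s_j-s_v|\le\beta C_1w=W .$$
Give these keys the weights $e^{s_v}P(s_j-s_v)$, summed through their moments. Give the listed $w$-loose keys their exact weights. Give all other keys weight zero.

By Corollary C.3, each of those other keys has $g_j(x)>w$, that is, $s_j<\max_{j'}s_{j'}-E$. Lemma B.3 now gives (2) and the error bound. The running time is $\widetilde O(c(x))$, which is an overhead function. ∎

## E Generation Decoding with Arbitrary Queries

We build one structure for each of the $2^d$ sign patterns of $q$. After flipping coordinates we may assume $q\ge0$.

Rank the entries of each column of $K$ in decreasing order, breaking ties at random, independently across columns. Under the hypothesis of Theorem 4.3, the $d$ rankings are independent uniform permutations.

Key $j'$ *dominates* key $j$ if it has a smaller rank in every column. In that case $s_{j'}\ge s_j$. Let $Z_r$ be the set of keys with fewer than $r$ dominators. All dominator counts can be computed in $\widetilde O(n)$ time by Theorem 3.2, Part 3.

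**Lemma E.1.** With probability at least $1-\delta$, we have $|Z_r|=\widetilde O(r)$ for all $r\ge1$.

*Proof.* Fix $r_1,\dots,r_d\in\{1,\dots,n\}$, and let $U_l$ be the set of keys of rank at most $r_l$ in column $l$. Call $U_1\cap\dots\cap U_d$ a *corner* of mass $v:=n\prod_l(r_l/n)$.

Given $I=U_1\cap\dots\cap U_{l-1}$, the variable $|I\cap U_l|$ is hypergeometric with mean $\bar m=|I|r_l/n$. By the Chernoff–Hoeffding bounds, it lies in $[\bar m/2-L,\,2\bar m+L]$ except with probability $2e^{-L/3}$. Iterate over $l$ and take a union bound over the $n^d$ corners. With probability $1-\delta$, every corner has between $2^{-d}v-2L$ and $2^d(v+L)$ keys.

If $j\in Z_r$, the corner given by the ranks of $j$ has at most $r$ keys, so its mass is $O(r+L)$. Round these ranks up to powers of two, capped at $n$. The new corner contains $j$ and still has mass $O(r+L)$, hence $O(r+L)$ keys. There are only $O(\log^dn)$ rounded corners. ∎

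*Proof of Theorem 4.3.*

**Proof of Part 1.** For each power of two $r\le2n$, build the structure of Theorem 3.2, Part 2, for the degree-$\alpha$ moments of $Z_r$, with budget $B$. Query these structures for $r=1,2,4,\dots$ until $Z_r$ contains fewer than $r$ activated keys. This happens for some $r\le2k+1$. By Lemma E.1, the time is $\widetilde O(n^\eta(1+k/B^{1/d}))$.

At that point $Z_r$ contains every activated key. Otherwise, take an activated key outside $Z_r$ of smallest rank in the first column. It has at least $r$ dominators. All of them are activated, and by minimality all lie in $Z_r$, a contradiction. So the last query returns the moments of the activated set.

**Proof of Part 2.** Take $W:=dE$ in Lemma B.3. Build the box structure of Theorem 3.2, Part 3, for the degree-$p$ moments of all keys. Given $q$, define for each $u\in Z_1$ the box
$$\mathcal B_u:=\{y:0\le q_l(K_{u,l}-y_l)/\sqrt d\le E\text{ for all }l\}.$$

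Every key $j$ equals or is dominated by some $u\in Z_1$. If $s_j\ge\max_{j'}s_{j'}-E$, then the nonnegative terms $q_l(K_{u,l}-K_{j,l})/\sqrt d$ sum to at most $E$, so $K_j\in\mathcal B_u$. Conversely, every key in $\mathcal B_u$ has $|s_j-s_u|\le W$.

The bounding hyperplanes of these boxes split their union into $O(|Z_1|^d)=\widetilde O(1)$ disjoint boxes, each inside some $\mathcal B_u$. On each piece, use its moments to sum with the weights $e^{s_u}P(s_j-s_u)$. Give all other keys weight zero, and apply Lemma B.3. ∎

## F Prompt Prefilling

*Proof of Theorem 5.1.* For Softmax use Theorem 4.2. For ReLU use Theorem 4.1, Part 2, with $\lambda:=r^{(d-1)/(d+1)}$. Then $r^{1-1/d}\lambda^{-1/d}=\lambda$, so a ReLU query costs $O(C(q)n^\eta\lambda)$.

Without a mask, build one structure on all keys. With a mask, build a structure on each dyadic block of positions once the block is complete, using fresh coins and failure probability $\delta/n$. Each key lies in $O(\log n)$ blocks. So preprocessing totals $\widetilde O(n)$ for Softmax and $\widetilde O(\lambda n^{1+\eta})$ for ReLU, and all constructions succeed with probability $1-O(\delta)$.

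In the masked case, positions $1,\dots,i-1$ form a disjoint union of $O(\log n)$ completed blocks. Add their numerators and denominators, and add the exact contribution of key $i$. For ReLU this is exact. For Softmax, inequality (2) adds over the blocks, so Lemma B.3 bounds the error.

It remains to bound the query time. Let $D_i$ be the sum of the overhead functions used at step $i$, evaluated at $q_i$. Set $D_i:=0$ if an earlier construction failed. These functions are determined by the past. Hence there are $D_{\max}=\widetilde O(n)$ and $\bar D=\widetilde O(\Phi)$ with
$$0\le D_i\le D_{\max},\qquad\mathbb E[D_i\mid\text{past}]\le\bar D .$$
Since $e^y\le1+2y$ on $[0,1]$, successive conditioning gives
$$\mathbb E\exp\Big(\sum_iD_i/D_{\max}\Big)\le\exp(2n\bar D/D_{\max}).$$
By Markov's inequality, with probability at least $1-\delta$,
$$\sum_iD_i\le2n\bar D+D_{\max}\ln(1/\delta)=\widetilde O(\Phi n).$$
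This is the Softmax bound. Multiplying by $O(n^\eta\lambda)$ gives the ReLU bound. ∎

*Proof of Theorem 5.2.* The guarantees of Theorem 4.3 hold for all queries simultaneously. Part 2 gives the Softmax bound. Part 1 gives total time $\widetilde O(n^\eta(B+n+nr/B^{1/d}))$ for ReLU, and we take $B:=\max\{n,(nr)^{d/(d+1)}\}$. ∎
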